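# The Price of Convergent Iterates in Constrained Convex Optimization: A Dimension-Free Lower Bound and a Matching Exact Penalty Protocol over Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— For convex programs with Lipschitz data, $t$ subgradient queries suffice to make the objective gap and the constraint violation $O(t^{-1/2})$, in any dimension. This paper determines how much of this speed is lost when the iterates are also required to converge. Suppose that the constraints satisfy an error bound with a known modulus $\omega$ such that $\omega(\delta)/\delta\to\infty$ as $\delta\to0$, for example $\omega(\delta)=\delta^\alpha$ with $0<\alpha<1$. Every rate asymptotically larger than $\omega(t^{-1/2})$ is attained, with convergence in norm, by an exact penalty protocol that exchanges only decision variables over a fixed, strongly connected, unbalanced network. No rate asymptotically smaller is attained, even with weak convergence, by any deterministic first-order algorithm in $\ell^2$, centralized or not. In $\mathbf R^n$ the same threshold governs dimension-free bounds on the number of oscillations. For smooth simple bilevel problems in $\ell^2$ and deterministic centralized algorithms, the threshold is $\omega(1/t)$.**

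***Index Terms*— Distributed multi-agent optimization, exact penalty method, convergence of iterates, error bounds, oracle complexity. AMS subject classification: 90C25, 90C60.**

## I. Introduction

In distributed constrained optimization, agents with private objectives and constraints seek a common decision [2], [3]. Masubuchi, Wada, Fujisaki and Dabbene [1] gave a protocol for this task that needs no balanced weights and no constraint qualification. It uses an exact penalty whose coefficient tends to infinity, so that the objective steps become small relative to the constraint steps. Their theorem gives consensus and limit inferior statements for the constraints and for a weighted sum of the objectives. It gives no rate and does not assert that the decision converges.

Speed and convergence are each available separately. Polyak's switching method makes the objective gap and the constraint violation $O(t^{-1/2})$ without any qualification [4], [5]. For smooth simple bilevel problems, Zhang et al. [6] obtain $O(t^{-2})$ at both levels, up to logarithms. These guarantees say nothing about convergence of the iterates.

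Methods with a diverging penalty do converge under growth conditions on the constraints [7], [8], but their known rates are slower. The recent analyses [9], [10] assume Hölderian growth of order $p\in(1,2]$ ($p=2$ in [9]). They obtain weak convergence with an objective rate whose exponent approaches $2/p$.

It is natural to ask whether this slowdown can be avoided. For smooth unconstrained problems it can, since Nesterov's method has both the optimal rate and convergent iterates [11]. Counterexamples to convergence such as those in [12] concern particular methods. We know of no lower bound on the rate of all methods whose iterates converge.

This paper proves such a bound for deterministic first-order methods in the dimension-free setting, and matches it. Under a Hölder error bound with exponent $\alpha\in(0,1)$, the best exponent of the rate falls from $1/2$ to $\alpha/2$ when convergence is required. In particular, every such method with an $O(t^{-1/2})$ guarantee in $\ell^2$ fails to converge on some problem with that error bound. The threshold is reached by a variant of the protocol of [1], so the unbalanced network causes no further loss in the exponent. For smooth bilevel problems with growth of order $p\ge2$, the best exponent is $2/p$, for the residual defined in Section III.

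The main contribution is the lower bound. It uses the hidden orthogonal directions of Nemirovski and Yudin [13] and, as in [14], a smoothing of the resulting function. The new element is an adversary that either punishes an algorithm for standing still or makes its last move useless, while preserving the error bound. The protocol combines [1] with two classical devices: Tikhonov selection [15] and the weighted averaging of [16]. Counting oscillations as a uniform substitute for convergence follows [17].

Section II formulates the problem, and Section III presents the protocol and the results. The upper bounds are proved in Section IV and the lower bounds in Section V. Section VI works out the Hölder case, and Section VII concludes.

### Notation

$H$ is a real Hilbert space, such as $\mathbf R^n$ or $\ell^2$. We write $\mathrm{dist}(x,S)$ for the distance from $x$ to $S$, and $a^+=\max\{a,0\}$. The vector of ones is $\mathbf 1$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

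## II. Problem formulation

### A. Multi-agent Pareto optimization problem

Each agent $i\in\mathcal A=\{1,\dots,N\}$ has an objective $f^i$ and constraints $g^i(x)\le0$, $h^i(x)=0$ on $H$. The agents communicate over a fixed directed graph $(\mathcal A,\mathcal E)$ with weights $W=(w^{ij})$.

*Assumption 1:* The graph is strongly connected and $W\mathbf 1=\mathbf 1$. Moreover, $w^{ij}>0$ if $i=j$ or $(j,i)\in\mathcal E$, and $w^{ij}=0$ otherwise.

*Assumption 2:* The functions $f^i,g^i$ are convex and $h^i$ is affine with finitely many components. All of these functions and components are $L$-Lipschitz.

Let $\pi$ be the positive vector with $\pi^\top W=\pi^\top$ and $\pi^\top\mathbf 1=1$, and let $\underline\pi=\min_i\pi^i$. Define

$$F=\sum_i\pi^if^i,\qquad G^i=\max\{0,g^i,\|h^i\|_\infty\},\qquad G=\max_iG^i .$$

*Problem 1:* Minimize $F$ over $X=\{x:G(x)=0\}$.

Every solution is Pareto optimal for $f^1,\dots,f^N$ under the constraints.

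*Assumption 3:* Problem 1 has a solution.

Let $F_*$ be the optimal value and $x_*$ the solution of least norm. The *residual* of a point is

$$\mathrm{res}(x)=\max\{F(x)-F_*,\ G(x)\}.$$

### B. Error bounds

A *modulus* is a nondecreasing function $\omega$ on $[0,1]$ such that $\omega(0)=\omega(0+)=0$, $\omega(1)=1$, and $\omega(\delta)/\delta$ is nonincreasing. Thus $\omega(\delta)\ge\delta$, and $\omega(c\delta)\ge c\,\omega(\delta)$ for $c\in[0,1]$. We consider two conditions, each imposed on all $x$ with $G(x)\le1$:

$$\mathrm{dist}(x,X)\le M\omega(G(x)), \tag{1}$$

$$F_*-F(x)\le M\omega(G(x)). \tag{2}$$

The error bound (1) implies (2) with $LM$ in place of $M$. Our protocol needs only (2), whereas our hard problems satisfy (1).

Condition (2) implies

$$F_*-F(x)\le M\omega(\delta)\bigl(1+G(x)/\delta\bigr)\qquad\text{for all }x\in H,\ \delta\in(0,1]. \tag{3}$$

This is immediate if $G(x)\le\delta$. Otherwise, apply (2) to $x_*+(\delta/G(x))(x-x_*)$ and use the convexity of $F$ and $G$.

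### C. Algorithms

A *rate* is a positive nonincreasing sequence $r(t)\to0$. A sequence $\{x_t\}$ *makes $K$ jumps of size $\Delta$* if there are $t_0<\dots<t_K$ with $\|x_{t_j}-x_{t_{j-1}}\|\ge\Delta$ for all $j$.

For the lower bounds, a *deterministic first-order algorithm* knows $F$ completely. At step $t$ it chooses a query $q_t\in H$, receives $G(q_t)$ and one subgradient of $G$ at $q_t$, and announces an iterate $x_t$. Both $q_t$ and $x_t$ may be arbitrary functions of the answers received so far. The subgradient is chosen by the oracle.

This model contains every deterministic protocol that uses one such query per agent and round, whatever the agents communicate. It suffices to give all agents the objective $F$ and to give the constraint to one agent.

Given $L$ and a bound on $\|x_*\|$, Polyak's method [4], [5], restarted with doubled horizons, achieves $\mathrm{res}(x_t)=O(t^{-1/2})$. It needs neither (1) nor (2).

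## III. Distributed optimization protocol and main results

*Protocol 1:* Each agent $i$ starts with the estimate $0$ and executes the following in epochs $k=1,2,\dots$, with $T=2^k$.

1) Set $x^i_1=0$.

2) For $\tau=1,\dots,T$, receive the neighbors' variables and compute $\xi^i_\tau=\sum_jw^{ij}x^j_\tau$. Choose $u^i_\tau\in\partial f^i(\xi^i_\tau)$ and $v^i_\tau\in\partial G^i(\xi^i_\tau)$, and update

$$x^i_{\tau+1}=(1-\eta_\tau)\xi^i_\tau-\eta_\tau\Bigl(\frac{u^i_\tau}{\mu_k}+\frac{v^i_\tau}{\delta_k}\Bigr),\qquad \eta_\tau=\frac2{\tau+1}. \tag{4}$$

3) Replace the estimate by $\frac{2}{T(T+1)}\sum_{\tau=1}^T\tau\,\xi^i_\tau$.

We write $\hat x^i_t$ for the estimate after $t$ communication rounds in total.

*Assumption 4:* The sequences $\mu_k,\delta_k$ are positive, nonincreasing and tend to $0$. Moreover,

$$\delta_k\le\min\{1,\mu_k\},\qquad 2^k\delta_k^2\to\infty,\qquad \omega(\delta_k)/\mu_k\to0 .$$

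*Remark 1:* The ratio $\mu_k/\delta_k$ plays the role of the diverging penalty coefficient of [1]. We drop the activation threshold used there and add shrinkage, restarts and averaging. The agents need not know $N$, $\pi$, $L$ or $M$. Unlike in [1], they must know a valid modulus $\omega$.

**Theorem 1:** Let Assumptions 1–3 and condition (2) hold, and let $r$ be a rate with

$$r(t)/\omega(t^{-1/2})\to\infty .$$

There are parameters satisfying Assumption 4, depending only on $\omega$ and $r$, such that for every agent $i$:

(i) $\hat x^i_t\to x_*$ in norm;

(ii) $\mathrm{res}(\hat x^i_t)\le Cr(t)$ for all $t$;

(iii) for each $\Delta>0$, the sequence $\{\hat x^i_t\}$ makes at most $K_\Delta$ jumps of size $\Delta$.

The constants $C$ and $K_\Delta$ depend only on $\omega,r,W,L,M$, a bound on $\|x_*\|$, and, for $K_\Delta$, on $\Delta$. They do not depend on the dimension.

For the converse, call a problem *admissible* if $F$ is a coordinate function, $G\ge0$ is convex and 1-Lipschitz, (1) holds with $M=7$, and some solution has norm at most 2.

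**Theorem 2:** Let $\omega$ be a modulus with $\omega(\delta)/\delta\to\infty$ as $\delta\to0$, and let $r$ be a rate with

$$\liminf_{t\to\infty}\ r(t)/\omega(t^{-1/2})=0 .$$

(i) For every deterministic first-order algorithm in $\ell^2$, there are an admissible problem and valid oracle answers for which either one coordinate of $x_t$ fails to converge, or $\limsup_t\mathrm{res}(x_t)/r(t)=\infty$.

(ii) For all $C,K>0$ with $K$ an integer, there is an $n$ with the following property. For every deterministic first-order algorithm in $\mathbf R^n$, there are an admissible problem and valid oracle answers for which either $\mathrm{res}(x_t)>Cr(t)$ for some $t$, or $\{x_t\}$ makes $K$ jumps of size $1/2$.

Part (i) concerns a single problem. It therefore also excludes $O(r(t))$ bounds whose constants depend on the problem.

The same phenomenon occurs with smooth data.

*Problem 2:* Minimize $F$ over $X=\arg\min E$, where $F$ and $E$ are convex with $L$-Lipschitz gradients, $\min E=0$, and a solution exists.

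For Problem 2, put $\mathrm{res}_2(x)=\max\{F(x)-F_*,\sqrt{E(x)}\}$ and assume the growth condition

$$\mathrm{dist}(x,X)\le M\omega\bigl(\sqrt{E(x)}\bigr)\qquad\text{whenever }E(x)\le1. \tag{5}$$

A query now returns $E(q_t)$ and $\nabla E(q_t)$.

**Theorem 3:** Let $\omega$ be a modulus and $r$ a rate.

(i) If $r(t)/\omega(1/t)\to\infty$, there is a centralized deterministic first-order algorithm, depending only on $\omega,r,L$, with $x_t\to x_*$ in norm and $\mathrm{res}_2(x_t)=O(r(t))$ on every instance of Problem 2 satisfying (5).

(ii) If $\liminf_t r(t)/\omega(1/t)=0$, then every deterministic first-order algorithm in $\ell^2$ has an instance on which either one coordinate of $x_t$ fails to converge, or $\limsup_t\mathrm{res}_2(x_t)/r(t)=\infty$. In this instance $F$ is a coordinate function, $L=1$, (5) holds with $M=9$, and some solution has norm at most 2.

*Proof:* Theorems 1 and 3(i) are proved in Section IV, and Theorems 2 and 3(ii) in Section V. ∎

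## IV. Proof of the upper bounds

### A. Accuracy of one epoch

Put $P=\sum_i\pi^iG^i$, so that $\underline\pi G\le P\le G$, and define

$$\Psi_k(x)=\frac{F(x)-F_*}{\mu_k}+\frac{P(x)}{\delta_k}+\frac12\|x\|^2. \tag{6}$$

Since $W$ is primitive, $\Gamma=\sum_{m\ge1}\|W^m-\mathbf 1\pi^\top\|_\infty$ is finite.

*Lemma 1:* The estimate $\hat x^i$ produced in epoch $k$ satisfies $\|\hat x^i\|\le2L/\delta_k$ and

$$\Psi_k(\hat x^i)-\min\Psi_k\le\frac{32L^2(1+2\Gamma)}{2^k\delta_k^2}.$$

*Proof:* The function $\varphi^i=f^i/\mu_k+G^i/\delta_k$ is Lipschitz with constant $L_k=2L/\delta_k$. It has the subgradient $d^i_\tau=u^i_\tau/\mu_k+v^i_\tau/\delta_k$ at $\xi^i_\tau$. By (4) and induction, all $x^i_\tau$ and $\xi^i_\tau$ lie in the ball of radius $L_k$ about $0$.

Multiplying (4) by $\tau(\tau+1)$ and iterating gives, in stacked form,

$$(\tau-1)\tau\,\xi_\tau=-\sum_{j<\tau}2j\,W^{\tau-j}d_j .$$

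Hence $\bar x_\tau=\sum_i\pi^i\xi^i_\tau$ satisfies

$$\|\xi^i_\tau-\bar x_\tau\|\le2L_k\Gamma/\tau. \tag{7}$$

Also $\bar x_{\tau+1}=\bar x_\tau-\eta_\tau(\bar x_\tau+\bar d_\tau)$, where $\bar d_\tau=\sum_i\pi^id^i_\tau$. For any $z$, the subgradient inequality and (7) give

$$\langle\bar x_\tau+\bar d_\tau,\bar x_\tau-z\rangle\ge\Psi_k(\bar x_\tau)-\Psi_k(z)+\tfrac12\|\bar x_\tau-z\|^2-4L_k^2\Gamma/\tau .$$

Expand $D_{\tau+1}=\|\bar x_{\tau+1}-z\|^2$, use $\|\bar x_\tau+\bar d_\tau\|\le2L_k$, and multiply by $\tau(\tau+1)/4$. This yields

$$\tau\bigl(\Psi_k(\bar x_\tau)-\Psi_k(z)\bigr)\le\tfrac{(\tau-1)\tau}4D_\tau-\tfrac{\tau(\tau+1)}4D_{\tau+1}+4L_k^2(1+\Gamma).$$

On the ball, $\Psi_k$ is $2L_k$-Lipschitz. By (7), replacing $\bar x_\tau$ by $\xi^i_\tau$ on the left adds at most $4L_k^2\Gamma$. Summing over $\tau$ and applying Jensen's inequality gives $\Psi_k(\hat x^i)-\Psi_k(z)\le8L_k^2(1+2\Gamma)/(T+1)$. ∎

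### B. Selection of a solution

*Lemma 2:* Let $F$ and $P\ge0$ be continuous convex functions. Let $x_*$ be the least-norm minimizer of $F$ on $\{P=0\}$, with value $F_*$, and let $R\ge\|x_*\|$. Let $\mu_k,\delta_k$ be positive, nonincreasing and tend to $0$, and define $\Psi_k$ by (6). Suppose that

$$F_*-F(x)\le\beta_k\mu_k\bigl(1+P(x)/\delta_k\bigr)\ \ \text{for all }x,\qquad \Psi_k(x_k)\le\min\Psi_k+\zeta_k,$$

where $\beta_k,\zeta_k\ge0$ tend to $0$. Put $\zeta_k'=2\zeta_k+\beta_k(2+R^2)$. Then $x_k\to x_*$ in norm, and whenever $\beta_k\le1/2$,

$$\frac{(F(x_k)-F_*)^+}{\mu_k}+\frac{P(x_k)}{\delta_k}\le\frac{R^2}2+\zeta_k'. \tag{8}$$

Moreover, suppose that $\beta_k\le1/2$ and $\zeta'_k\le\Delta^2/32$ for all $k\ge k_0$. Then $\{x_k\}$ makes at most $k_0+4R^2/\Delta^2$ jumps of size $\Delta$.

*Proof:* Let $\Psi_k^+$ be (6) with $F-F_*$ replaced by its positive part. Let $z_k$ be its minimizer and $m_k$ its minimum. The functions $\Psi^+_k$ are 1-strongly convex and nondecreasing in $k$, and $0\le m_k\le\Psi_k^+(x_*)\le R^2/2$.

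By hypothesis, $\Psi_k\le\Psi_k^+\le\Psi_k+\beta_k(1+\Psi_k^+)$. Hence

$$(1-\beta_k)\Psi_k^+(x_k)\le m_k+\zeta_k+\beta_k .$$

For $\beta_k\le1/2$ this gives $\Psi_k^+(x_k)\le m_k+\zeta_k'$, which proves (8). Strong convexity then gives, for $l>k$,

$$\|x_k-z_k\|^2\le2\zeta_k',\qquad \|z_l-z_k\|^2\le2\bigl(\Psi_k^+(z_l)-m_k\bigr)\le2(m_l-m_k). \tag{9}$$

Thus $\{z_k\}$ is Cauchy. Since $\Psi_k^+(z_k)\le\|x_*\|^2/2$, its limit satisfies $P=0$ and $F\le F_*$ and has norm at most $\|x_*\|$. The limit is therefore $x_*$, and $x_k\to x_*$.

By (9), a jump of size $\Delta$ between indices $l>k\ge k_0$ forces $\|z_l-z_k\|\ge\Delta/2$, and so $m_l-m_k\ge\Delta^2/8$. There are at most $4R^2/\Delta^2$ such jumps, and at most $k_0$ jumps start earlier. ∎

### C. Proof of Theorems 1 and 3(i)

For Theorem 1, put $\mu_k=r(2^{k+2})$. Then $\mu_k/\omega(2^{-k/2})\to\infty$. Choose a nondecreasing sequence $1\le\psi_k\to\infty$ with $\psi_{k+1}\le\sqrt2\,\psi_k$ and with $\psi_k^2\,\omega(2^{-k/2})\le\mu_k$ for large $k$. Set

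$$\delta_k=\min\{1,\ \mu_k,\ \psi_k2^{-k/2}\}.$$

For large $k$ we have $\delta_k=\psi_k2^{-k/2}$ and $\omega(\delta_k)\le\mu_k/\psi_k$. So Assumption 4 holds.

By (3), the first hypothesis of Lemma 2 holds with $\beta_k=M\omega(\delta_k)/(\underline\pi\mu_k)$. Lemma 1 supplies the second. This proves (i) and (iii).

The estimate from epoch $k$ is in use only at rounds $t<2^{k+2}$, where $\mu_k\le r(t)$. Hence (8) gives (ii) once $\beta_k\le1/2$. The finitely many earlier estimates have residual at most $L(2L/\delta_k+R)$, and the initial estimate has residual at most $LR$. No constant involves the dimension.

For Theorem 3(i), optimality of $x_*$ gives $F_*-F(x)\le\|\nabla F(x_*)\|\,\mathrm{dist}(x,X)$. By (5) and the argument for (3), there is an $M'$ with

$$F_*-F(x)\le M'\omega(\delta)\bigl(1+E(x)/\delta^2\bigr).$$

Choose $\mu_k,\delta_k$ as above, with $2^{-k}$ in place of $2^{-k/2}$. Define $\Psi_k$ by (6) with $E$ and $\delta_k^2$ in place of $P$ and $\delta_k$. Its gradient is Lipschitz with constant $\Lambda_k=(2L+1)/\delta_k^2$. Its minimizers are bounded in $k$, by Lemma 2 with $\zeta_k=0$.

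In epoch $k$, apply $T=2^k$ steps of the accelerated gradient method to $\Psi_k$, starting from $0$. The error is at most $2\Lambda_k\|\arg\min\Psi_k\|^2/(T+1)^2$ by [18, Theorem 4.4], and this tends to $0$. Announce the output of the last completed epoch. Lemma 2 then gives convergence, together with $F-F_*\le O(\mu_k)$ and $\sqrt E=O(\delta_k)$. ∎

## V. Proof of the lower bounds

We treat the *Lipschitz case* (Theorem 2) and the *smooth case* (Theorem 3(ii)) together. Put $\hat\omega(\delta)=\omega(\delta)$ in the first case and $\hat\omega(\delta)=\omega(\sqrt\delta)$ in the second. In both cases $\hat\omega$ is a modulus and $\delta/\hat\omega(\delta)\to0$.

Write $x=(y,s,z)\in\mathbf R\times\mathbf R\times\ell^2$ and let $F(x)=s$. We construct a convex function $G$. In the smooth case, the algorithm is given its Moreau envelope

$$E(x)=\min_p\bigl\{G(p)+\tfrac12\|x-p\|^2\bigr\}.$$

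The envelope is convex, has a 1-Lipschitz gradient, and has the same zeros as $G\ge0$.

The adversary works in stages. In each stage it tilts the bottom of the feasible set, so that the minimizers lie at one end of an interval. Hidden directions prevent the algorithm from verifying that low points are feasible. If the algorithm does not move to that end, its residual is large. If it does, the adversary raises the bottom, which erases the tilt, and then tilts it the other way.

### A. Construction

Stage $k$ consists of the steps $T_{k-1}<t\le T_k$, and $k(t)$ denotes the stage of step $t$. The stage begins with a level $\ell_k$, an interval $I_k$ of half-length $b_k$, and a slope $\lambda_k$. Initially

$$T_0=0,\qquad \ell_1=0,\qquad I_1=[-1,1],\qquad \lambda_1=b_0=\delta_0=\varepsilon_0=1 .$$

The parameters of the stage are the following functions of $T_k$; here $\delta_k$ is unrelated to Protocol 1:

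$$\rho_k=\frac{2^{-k-1}}{\sqrt{T_k}},\qquad \kappa_k=\begin{cases}1/2&\text{(Lipschitz case)},\\ \rho_k/T_k&\text{(smooth case)},\end{cases}\qquad \delta_k=\frac{\kappa_k\rho_k\lambda_k}9,$$

$$\varepsilon_k=\hat\omega(\delta_k),\qquad \theta_k=\frac{\rho_k}{3\varepsilon_k},\qquad \lambda_{k+1}=\frac{\delta_k}{\varepsilon_k}=\frac{\kappa_k\theta_k\lambda_k}3 .$$

Let $T_k$ be the least integer greater than $T_{k-1}$ such that

$$\varepsilon_k\le\frac{b_{k-1}\varepsilon_{k-1}}{32},\qquad \kappa_k\theta_k\le\frac{\lambda_k}2,\qquad \lambda_kb_k\varepsilon_k\ge56\,k\,r(T_k). \tag{10}$$

Such an integer exists. The first two conditions hold for all large $T_k$, since $\varepsilon_k\to0$ and $\kappa_k\theta_k=3\delta_k/(\lambda_k\hat\omega(\delta_k))\to0$ as $T_k\to\infty$. For the third, there is a $c>0$ independent of $T_k$ such that $\varepsilon_k\ge c\,\omega(T_k^{-1/2})$ in the Lipschitz case and $\varepsilon_k\ge c\,\omega(1/T_k)$ in the smooth case. The hypothesis on $r$ then gives the third condition for infinitely many $T_k$. By (10), the sequences $\lambda_k,\varepsilon_k,\delta_k$ decrease to $0$.

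We always impose the constraint $y^2+\|z\|^2\le4$. Stage $k$ proceeds as follows.

1) Let $J_k$ be the leftmost quarter of $I_k$ if $k$ is odd, and the rightmost quarter if $k$ is even. Add the *tilt*

$$s\ge\ell_k+\varepsilon_k\,\mathrm{dist}(y,J_k). \tag{11}$$

2) At each step $t$ of the stage, on receiving $q_t$, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to the $z$-components of $q_1,\dots,q_t$. Add the constraint

$$A_t(x):=\langle e_t,z\rangle+c_t-\theta_k(s-\ell_k)\le0,\qquad c_t=\rho_k\Bigl(2-\frac{t-1}{T_k}\Bigr). \tag{12}$$

For $j\le k$, let $Y_j^t$ be the set of points that satisfy $y^2+\|z\|^2\le4$, the first $j$ tilts, the constraints $A_\tau\le0$ for $\tau\le T_{j-1}$, and the *relaxed constraints*

$$\langle e_\tau,z\rangle\le\theta_{k(\tau)}(s-\ell_j),\qquad T_{j-1}<\tau\le t. \tag{13}$$

Define

$$G_t=\max\Bigl\{\max_{j\le k}\lambda_j\,\mathrm{dist}(\cdot,Y_j^t),\ \max_{\tau\le t}\kappa_{k(\tau)}A_\tau\Bigr\}.$$

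Answer the query with the value and a subgradient of $G_t$ in the Lipschitz case. In the smooth case, answer with the value and gradient of the envelope of $G_t$.

3) Let $y$ be the first coordinate of $x_{T_k}$.

- If $\mathrm{dist}(y,J_k)<b_k/4$, call the stage a *move*, and set $\ell_{k+1}=\ell_k+2\varepsilon_k$ and $I_{k+1}=I_k$.
- Otherwise call it a *refusal*, and set $\ell_{k+1}=\ell_k$ and $I_{k+1}=J_k$.

After all stages, let $X$ be the set of points satisfying $y^2+\|z\|^2\le4$ and all the constraints (11) and (12). Let $Y_j=\bigcap_tY_j^t$ and

$$G=\sup\Bigl\{\sup_j\lambda_j\,\mathrm{dist}(\cdot,Y_j),\ \sup_t\kappa_{k(t)}A_t\Bigr\}.$$

All these sets are closed, convex and stable under increasing $s$. Every function in the supremum is convex and 1-Lipschitz, and $G\ge G_t\ge0$. We will use

$$\rho_k<c_t\le2\rho_k=6\theta_k\varepsilon_k\quad(k=k(t)),\qquad \ell_j+6\varepsilon_j\le\ell_k+3\varepsilon_k\quad(j>k). \tag{14}$$

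The last inequality holds because $\ell_j+6\varepsilon_j\le\ell_k+2\varepsilon_k+6\sum_{i>k}\varepsilon_i$.

### B. The error bound

*Lemma 3:* The function $G$ is finite and $X=\{G=0\}$. The optimal value is $F_*=\lim_k\ell_k$, and it is attained at a point of norm at most 2. Moreover,

$$\mathrm{dist}(x,X)\le7\hat\omega(G(x))\qquad\text{whenever }G(x)\le1 .$$

*Proof:* Take $y\in\bigcap_kI_k$, $s=\lim_k\ell_k\le1$, and $z=-\sum_tc_te_t$. Then $\|z\|^2\le\sum_k4\rho_k^2T_k\le1$, and (12) holds. The tilt of a move holds because $s\ge\ell_k+2\varepsilon_k$. The tilt of a refusal holds because $y\in J_k$. So this point lies in $X$, and it is optimal because the tilts force $s\ge\ell_k$ for all $k$.

The levels are nondecreasing, so (12) implies (13), and $X\subset Y_k$ for all $k$. Thus $G=0$ on $X$, and $G$ is finite.

Conversely, we claim that

$$x\in Y_k\quad\Longrightarrow\quad x'=x+(0,6\varepsilon_k,0)\in X .$$

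The later tilts hold at $x'$ by (14), since $\mathrm{dist}(y,J_j)\le3$. For $t$ in a stage $j\ge k$, (13) and (14) give

$$A_t(x')\le\theta_j(\ell_j+6\varepsilon_j-\ell_k-6\varepsilon_k)\le0 .$$

This proves the claim. Consequently,

$$\mathrm{dist}(x,X)\le G(x)/\lambda_k+6\varepsilon_k\qquad\text{for all }x\text{ and }k .$$

In particular, $G(x)=0$ implies $x\in X$. If $\delta=G(x)\in(0,1]$, choose $k$ with $\delta_k<\delta\le\delta_{k-1}$. Then $\varepsilon_k\le\hat\omega(\delta)$, and

$$\delta/\lambda_k=\delta\,\hat\omega(\delta_{k-1})/\delta_{k-1}\le\hat\omega(\delta).\qquad∎$$

Thus the problem is admissible in the Lipschitz case. In the smooth case, the point $p$ that attains $E(x)$ satisfies

$$G(p)\le E(x),\qquad \|x-p\|\le\sqrt{2E(x)}. \tag{15}$$

Together with Lemma 3, this gives (5) with $M=9$.

### C. Validity of the answers

Put $p_t=q_t$ in the Lipschitz case. In the smooth case, let $p_t$ minimize $G_t(p)+\frac12\|p-q_t\|^2$. Write $s(p)$ and $z(p)$ for the components of a point $p$, and let

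$$V_t=\mathrm{span}\{z(q_t),e_1,\dots,e_t\}.$$

Every $e_\tau$ with $\tau>t$ is orthogonal to $V_t$. Let $\Pi_t$ replace the $z$-component of a point by its projection onto $V_t$. This map is nonexpansive, maps each $Y_j^t$ into itself, and leaves $A_1,\dots,A_t$ unchanged.

*Lemma 4:* With $k=k(t)$, we have $z(p_t)\in V_t$ and $\langle e_t,z(p_t)\rangle\ge-\rho_k/T_k$.

*Proof:* This is clear in the Lipschitz case. In the smooth case, $\Pi_t$ fixes $q_t$ and does not increase $G_t$. Uniqueness of the minimizer gives $\Pi_tp_t=p_t$.

Suppose that $\sigma=\langle e_t,z(p_t)\rangle<-\kappa_k$. Multiply the $e_t$-coordinate by $\beta\in(0,1)$. This nonexpansive map sends each $Y^t_j$ into itself. Indeed, $e_t$ enters $Y_j^t$ only through the norm constraint and through (13), whose right-hand side is nonnegative on $Y_j^t$.

Hence the map increases $G_t(p_t)$ by at most $\kappa_k(1-\beta)|\sigma|$. It decreases $\frac12\|p_t-q_t\|^2$ by $(1-\beta^2)\sigma^2/2$, because $\langle e_t,z(q_t)\rangle=0$. For $\beta$ close to 1 this contradicts minimality. Thus $\sigma\ge-\kappa_k=-\rho_k/T_k$. ∎

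*Lemma 5:* $G(p_t)=G_t(p_t)$ for every $t$.

*Proof:* Let $k=k(t)$ and $\gamma=G_t(p_t)$. We show that every function in the definition of $G$ is at most $\gamma$ at $p_t$.

First let $j\le k$. The point of $Y_j^t$ nearest to $p_t$ is fixed by $\Pi_t$, and it has $s\ge\ell_j$. It therefore satisfies (13) for all $\tau>t$, and lies in $Y_j$. Hence $\lambda_j\,\mathrm{dist}(p_t,Y_j)\le\gamma$.

Next, Lemma 4 gives

$$c_t-\rho_k/T_k-\theta_k\bigl(s(p_t)-\ell_k\bigr)\le A_t(p_t)\le\gamma/\kappa_k. \tag{16}$$

For $t<\tau\le T_k$ we have $c_\tau\le c_t-\rho_k/T_k$ and $e_\tau\perp z(p_t)$. So $\kappa_kA_\tau(p_t)\le\gamma$ for all $\tau$ in stage $k$. The functions $\kappa_{k(\tau)}A_\tau$ of earlier stages already occur in $G_t$.

For the later stages, we construct a point of $X$ close to $p_t$. Let $p'$ be the point of $Y_k$ nearest to $p_t$. Then

$$d:=\|p'-p_t\|\le\gamma/\lambda_k,\qquad z(p')\in V_t,\qquad s(p')\ge s(p_t).$$

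The last inequality holds because $Y_k$ is stable under increasing $s$. Put

$$p=p'+(0,a,0),\qquad a=(\gamma/\kappa_k+d)/\theta_k .$$

For $\tau$ in stage $k$ we have $A_\tau(p')\le A_\tau(p_t)+d\le\gamma/\kappa_k+d$, so $A_\tau(p)\le0$.

Since $c_t-\rho_k/T_k\ge\rho_k=3\theta_k\varepsilon_k$, inequality (16) gives $s(p)\ge\ell_k+3\varepsilon_k$. By (14), and because $z(p)\in V_t$, all constraints of later stages hold at $p$. Thus $p\in X$. Moreover, since $\kappa_k$, $\lambda_k$ and $\kappa_k\theta_k$ are at most 1,

$$\|p-p_t\|\le\frac\gamma{\lambda_k}+\frac\gamma{\kappa_k\theta_k}+\frac\gamma{\lambda_k\theta_k}\le\frac{3\gamma}{\kappa_k\theta_k\lambda_k}=\frac\gamma{\lambda_{k+1}} .$$

Now let $j>k$. Since $p\in Y_j$ and $\lambda_j\le\lambda_{k+1}$, we get $\lambda_j\,\mathrm{dist}(p_t,Y_j)\le\gamma$. For $\tau$ in stage $j$, both $z(p)$ and $z(p_t)$ are orthogonal to $e_\tau$. Hence, by (10),

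$$\kappa_jA_\tau(p_t)\le\kappa_jA_\tau(p)+\kappa_j\theta_j\|p-p_t\|\le\gamma.\qquad∎$$

We have shown that $G\ge G_t$, with equality at $p_t$. In the Lipschitz case, every subgradient of $G_t$ at $q_t$ is therefore a subgradient of $G$. In the smooth case, $p_t$ also minimizes $G+\frac12\|\cdot-q_t\|^2$. So the reported value is $E(q_t)$, and the reported gradient $q_t-p_t$ is $\nabla E(q_t)$. All answers are valid for the final problem.

### D. Proof of Theorems 2 and 3(ii)

Suppose first that there are only finitely many refusals. Then $I_k$ is eventually a fixed interval, with some midpoint $m$ and half-length $b>0$. The first coordinate of $x_{T_k}$ is then alternately below $m-b/4$ and above $m+b/4$, so it does not converge.

Now let stage $k$ be a refusal, and write $x=x_{T_k}=(y,s,z)$. By (10),

$$F_*-\ell_k\le2\sum_{i>k}\varepsilon_i\le4\varepsilon_{k+1}\le b_k\varepsilon_k/8 .$$

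The function $\ell_k+\varepsilon_k\,\mathrm{dist}(y,J_k)-s$ is 2-Lipschitz and nonpositive on $Y_k$. Since $\mathrm{dist}(y,J_k)\ge b_k/4$, it follows that

$$b_k\varepsilon_k/8\le F(x)-F_*+2\,\mathrm{dist}(x,Y_k). \tag{17}$$

In the Lipschitz case, $\mathrm{dist}(x,Y_k)\le G(x)/\lambda_k$. So (17) and (10) give

$$\mathrm{res}(x)\ge\lambda_kb_k\varepsilon_k/24>k\,r(T_k). \tag{18}$$

In the smooth case, if $\mathrm{res}_2(x)\le1$, then (15) gives $\mathrm{dist}(x,Y_k)\le3\,\mathrm{res}_2(x)/\lambda_k$. So (17) gives

$$\mathrm{res}_2(x)\ge\lambda_kb_k\varepsilon_k/56\ge k\,r(T_k).$$

This bound also holds if $\mathrm{res}_2(x)>1$, because $\lambda_kb_k\varepsilon_k\le1$. Infinitely many refusals thus make the ratio of the residual to $r(t)$ unbounded. This proves Theorems 2(i) and 3(ii).

For Theorem 2(ii), run the construction with the rate $Cr$. Stop after the first refusal or after stage $K+1$, whichever comes first. As long as all earlier stages are moves, $b_k=1$ and $T_k$ does not depend on the algorithm. Let $T$ be the value of $T_{K+1}$ along this branch. Each $e_t$ must be orthogonal to at most $2T-1$ vectors, so we may take $z\in\mathbf R^{2T}$ and $n=2T+2$.

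Let $k'$ be the last stage executed. Define $X$ and $Y_1,\dots,Y_{k'}$ from the constraints produced, and put $Y_{k'+1}=X$. The function $G$ now includes the term $\lambda_{k'+1}\,\mathrm{dist}(\cdot,X)$.

Lemmas 3–5 hold with the same proofs. The optimal value is $\ell_{k'}$, attained with $y\in J_{k'}$. The added term gives the error bound for $G(x)\le\delta_{k'}$, and it is at most $\gamma$ at $p_t$ by the estimate of $\|p-p_t\|$ in Lemma 5.

If stage $k'$ is a refusal, (18) gives $\mathrm{res}(x_{T_{k'}})>Cr(T_{k'})$. Otherwise the first coordinates of $x_{T_1},\dots,x_{T_{K+1}}$ are alternately below $-1/4$ and above $1/4$. This gives $K$ jumps of size $1/2$. ∎

## VI. Example: Hölder error bounds

Let $\omega(\delta)=\delta^\alpha$ with $0<\alpha<1$. For any $a\in(0,\alpha/2)$, choose $q$ with $a/\alpha<q<1/2$. The parameters

$$\mu_k=2^{-ak},\qquad \delta_k=2^{-qk}$$

satisfy Assumption 4. By Lemmas 1 and 2, every agent's estimate converges to the same Pareto optimal point, with residual $O(t^{-a})$. By Theorem 2, no exponent $a>\alpha/2$ is compatible with weak convergence.

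The table compares known exponents with the suprema of the exponents available to convergent deterministic first-order algorithms in $\ell^2$.

| Problem and residual | Known exponent, convergence not required | Supremum with convergence |
|---|---|---|
| Lipschitz, $\mathrm{dist}(x,X)\le MG(x)^\alpha$, residual $\mathrm{res}$ | $1/2$ [4], [5] | $\alpha/2$ |
| Smooth, $\mathrm{dist}(x,X)\le ME(x)^{\alpha/2}$, residual $\mathrm{res}_2$ | $1$, up to logarithms [6] | $\alpha$ |

The second row is Hölderian growth of order $p=2/\alpha$. The exponent $2/p$, obtained in [10] for $p\le2$, thus persists for $p>2$ and cannot be improved there. In particular, suppose that a deterministic first-order method in $\ell^2$ guarantees $O(t^{-2})$, up to logarithms, for both $F-F_*$ and $E$. Then for every $p>2$, its iterates fail to converge weakly on some problem with growth of order $p$.

## VII. Conclusions

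Under an error bound with modulus $\omega$ and $\omega(\delta)/\delta\to\infty$, the threshold rate for convergent, dimension-free, deterministic first-order methods is $\omega(t^{-1/2})$. An exact penalty protocol over an unbalanced network attains every asymptotically larger rate, and no centralized algorithm of this kind attains an asymptotically smaller one. The slowdown that accompanies a diverging penalty is therefore a necessary cost of convergence. For smooth bilevel problems the threshold is $\omega(1/t)$.

Several cases remain open. We have not treated randomized algorithms, or rates of exactly the threshold order. The lower bounds use infinite or growing dimension and make no claim for a fixed $n$. The upper bound for smooth problems is centralized.
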